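# A Secret Sketch Reproduces the Gaussian Mechanism: Sharp Thresholds for Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated learning (FL) often compresses client updates with a random linear sketch and protects them with the Gaussian mechanism (GM). Both steps inject noise, and one hopes that the randomness of a secret sketch can count towards privacy. Li, Chen and Banerjee showed that a noisy secret sketch reveals very little. Their bound does not extend to the trained model, because desketching uses the secret matrix again.

In this paper, we show that a secret sketch can be desketched into the uncompressed GM itself. Our Twisted Sketched Gaussian Mechanism (TSGM) inserts one fixed nonsymmetric matrix between sketching and desketching. From $b=(2+\gamma)\|\theta\|^2/\sigma^2+O_\gamma(\log(2/\delta))$ linear measurements of $\theta$, it produces a sample within total variation $\delta$ of $\mathcal N(\theta,\sigma^2I_d)$, in every dimension $d$. The constant 2 is optimal, even among adaptive sketches with arbitrary decoders. For matrix updates $\Theta$, as in low-rank adaptation, the optimal rank is of order $\|\Theta\|_{\rm op}^2/\sigma^2+\|\Theta\|_F/\sigma$, with sharp constant 2 when either term dominates. Consequently, GM-based FL can be sketched with a negligible change to the law of its entire trajectory, so its privacy and convergence guarantees carry over for any server optimizer.

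## 1 Introduction

In federated learning, a server trains a model by repeatedly summing updates computed by clients. Two difficulties arise: (1) the updates are as large as the model, and (2) the model can expose the clients' data.

For the first difficulty, the clients can multiply their updates by a shared random matrix $R$ with $b\ll d$ rows. Linearity makes this compatible with secure aggregation [2]. For the second, the standard remedy is differential privacy (DP), obtained by clipping the updates and adding $\mathcal N(0,\sigma^2I)$ to their sum $\theta$ [1, 19].

When the two are combined in the usual way, their errors add. The desketched sum has variance about $\sigma^2+\|\theta\|^2/b$ per coordinate, and only the first term is credited with privacy. This attains the optimal error up to a constant factor [4], but a relative excess of $\delta$ costs $b\approx\|\theta\|^2/(\sigma^2\delta)$ rows. The noise is also no longer Gaussian, so each optimizer needs its own analysis.

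Li, Chen and Banerjee [15] asked how much privacy the sketch itself contributes. For their Sketched Gaussian Mechanism (SGM), which outputs $R\theta+\xi$ with $R$ secret, they obtained a privacy loss proportional to $1/\sqrt b$. That output, however, reveals only $\|\theta\|$. Training uses $R^\top(R\theta+\xi)$, which is not a post-processing of it, and Proposition 1 shows that the bound fails for the released model. Their underlying question remains: can the noise of the sketch be counted as privacy noise for the model?

In this paper, we show that all of it can. TSGM desketches with $R^\top A$ in place of $R^\top$, where the fixed matrix $A$ satisfies $\det(I-zA)\approx e^{-z}$. It then adds only the noise that is still missing. **The output has the law of the uncompressed GM, up to an error exponentially small in $b$, once $b\ge(2+\gamma)\|\theta\|^2/\sigma^2$.** No linear sketch achieves this with a constant below 2. We also prove a version for general symmetric sub-Gaussian sketches, addressing the question on other sketching transforms raised in [15].

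The same decoder handles matrix updates. Here the required rank grows only linearly in the Frobenius norm, whereas the usual desketching needs at least quadratic growth. We again prove a matching lower bound.

Section 2 discusses related work. Section 3 defines TSGM and states the upper and lower bounds, Section 4 applies them to FL, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Related Work

**Communication-Efficient Private Learning.** Chen et al. [4] showed that, with $n$ clients under secure aggregation, $\tilde\Theta(\min\{n^2\epsilon^2,d\})$ bits per client are necessary and sufficient for unbiased estimation with the order of error of the GM. This is the closest earlier result, and our vector sketch size has the same order. Secret per-client sparsification amplifies privacy [6], and its Rényi parameters approach those of the GM at a fixed sparsification rate as $d\to\infty$ [5]. These works match an error or a privacy parameter, whereas we match the output distribution.

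**Privacy of Random Projections.** A secret Gaussian sketch is known to provide privacy when it is released without desketching [3, 14, 15]. Low-rank adaptation (LoRA) with one frozen factor performs both sketching and desketching [8]. Malekmohammadi and Farnadi [18] compare its noise, row by row, with that of DP-SGD. Hu et al. [11] show that the matrix mechanism is not private without added noise, and give amplification bounds for noisy variants. We determine the rank at which a single such sketch can reproduce the full-rank GM.

**Channel Simulation.** Liu et al. [16] compress any local mechanism exactly, using a nonlinear encoder that knows the input. Hegazy et al. [10] obtain exactly Gaussian aggregate error by quantizing every coordinate. Kipnis and Reeves [13] approximate the Gaussian channel in Wasserstein distance with random spherical codes. In our setting nobody knows $\theta$ or its norm, and the encoder is linear with far fewer than $d$ outputs.

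**Techniques.** Our determinant identity is the linear case of the Gaussian change of variables formula [20]. We also use standard Hermite calculus [12] and zeros of truncated exponential series, which go back to Szegő [21]. The warm-up approximates a signed kernel by a probability kernel, an idea used for statistical reductions in [17].

## 3 Simulation Guarantee of TSGM

We write $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. A *standard Gaussian* matrix has i.i.d. $\mathcal N(0,1)$ entries. For $\Theta\in\mathbb R^{d\times m}$, let $\mathcal G_\sigma(\Theta)$ be the law of $\Theta+\sigma Z$ with $Z$ standard Gaussian. Vectors are the case $m=1$. Throughout, $r$ and $f$ are positive numbers with
$$\|\Theta\|\le\sigma r,\qquad\|\Theta\|_F\le\sigma f .$$
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\epsilon\mathbb P(\mathcal M(D')\in E)+\delta$ for all events $E$ and neighboring datasets $D,D'$.

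We first record why the analysis of the sketch alone is not enough.

**Proposition 1.** *Let $\tilde R\in\mathbb R^{b\times d}$ have i.i.d. $\mathcal N(0,1/b)$ entries and let $\xi\sim\mathcal N(0,\varsigma^2I_b)$. If $\tilde R^\top(\tilde R\theta+\xi)$ is $(\epsilon,\delta)$-DP for the neighboring inputs $0$ and $\tau e_1$, then*
$$p:=\frac8b+\frac{4\varsigma^2}{\tau^2}\ge\frac{1-\delta}{1+e^\epsilon}.$$

*Proof.* The first output coordinate has mean $\theta_1$ and variance $2\theta_1^2/b+\varsigma^2$. By Chebyshev's inequality, comparing it with $\tau/2$ identifies either input with error at most $p$. Hence $1-p\le e^\epsilon p+\delta$. ∎

The calibration in [15, Section 4.1] has $\varsigma^2\to0$ as $b\to\infty$ with $\epsilon,\delta$ fixed. It therefore does not protect the released model, even after one round of gradient descent.

**Definition 1 (Twist).** A real $b\times b$ matrix $A$ is a *twist of order $k$* if $\operatorname{tr}A=1$ and $\operatorname{tr}A^j=0$ for $2\le j\le k$. Equivalently, $\det(I-zA)=e^{-z}+O(z^{k+1})$.

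> **Algorithm 1: Twisted Sketched Gaussian Mechanism**
>
> **Hyperparameters:** noise scale $\sigma$, twist $A\in\mathbb R^{b\times b}$. **Input:** $\Theta\in\mathbb R^{d\times m}$.
>
> 1. **Sketch:** draw a secret standard Gaussian $R\in\mathbb R^{b\times d}$ and compute $S=R\Theta$.
> 2. **Twist:** set $W=AS/\sigma$. If $\|W\|>1$, set $W=0$.
> 3. **Desketch:** draw a standard Gaussian $Z\in\mathbb R^{d\times m}$.
>
> **Output:** $Y=\sigma R^\top W+\sigma Z(I_m-W^\top W)^{1/2}$.

The usual desketching corresponds to $A=I/b$, whose determinant $(1-z/b)^b$ matches $e^{-z}$ only to first order. Appendix B.1 constructs the following twists explicitly.

**Lemma 1.** *(a) For every $b$ there is $A_0\in\mathbb R^{b\times b}$ with $\det(I-zA_0)=\sum_{j=0}^b(-z)^j/j!$ and $\|A_0\|\le8/b$.*

*(b) For every $\gamma\in(0,1]$ there is $c_1\ge3$ such that, for all $b\ge c_1$, there are $b\times b$ twists $A_1,A_2$ of order at least $b/c_1$ with*
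$$\|A_1\|_F^2\le\frac{2+\gamma/2}b,\qquad\|A_1\|\le\frac{c_1}b,\qquad\|A_2\|\le\frac{2+\gamma/2}b .$$

### 3.1 Warm Up: General Sketches up to Logarithmic Factors

The twist $A_0$ already gives a simulation for vectors from many sketching ensembles, including random signs. The decoder differs from Algorithm 1, and is given with the proof in Appendix B.2.

**Theorem 1.** *Let the entries of $R\in\mathbb R^{b\times d}$ be independent copies of a symmetric variable $\xi$ with $\mathbb E|\xi|=1$ and $\mathbb Ee^{u\xi}\le e^{K^2u^2/2}$ for all $u$. Let $\delta\in(0,1)$ and*
$$b\ge\max\{2^{10}K^2r^2\log^2(12b/\delta),\ \log_2(2/\delta)\}.$$
*There is a randomized decoder $(R,R\theta)\mapsto Y$ with $\mathrm{TV}(Y,\mathcal G_\sigma(\theta))\le\delta$ for all $\theta\in\mathbb R^d$ with $\|\theta\|\le\sigma r$.*

### 3.2 Main Result: Sharp Simulation by Twisted Desketching

**Theorem 2.** *For every $\gamma\in(0,1]$ there is $c_2$ such that the following holds for all $b\ge c_2$ and all $d,m$. The output of Algorithm 1 satisfies*
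$$\mathrm{TV}\big(Y,\mathcal G_\sigma(\Theta)\big)\le e^{-b/c_2}$$
*in each of the following cases:*

1. *$A=A_1$, $\ b\ge(2+\gamma)r^2$ and $b\ge c_2f$;*
2. *$A=A_2$, $\ b\ge(2+\gamma)f$ and $b\ge c_2r^2$.*

**Remark 1.** Thus $b=O(r^2+f+\log(2/\delta))$ always suffices for error $\delta$. For vectors we may take $f=r$, and $b\ge\max\{r^2,c_2^2\}$ implies $b\ge c_2f$. Hence $b=(2+\gamma)r^2+O_\gamma(\log(2/\delta))$ suffices.

**Remark 2.** The condition $\operatorname{tr}A^2=0$ says that the symmetric and antisymmetric parts of $A$ have equal Frobenius norms. Together with $\operatorname{tr}A=1$, it forces $\|A\|_F^2\ge2/b$. For a vector with $\|\theta\|=\sigma r$ and $b=(2+\gamma)r^2$, this gives $\mathbb E\|AS/\sigma\|^2\ge1-\gamma/2$. Near the threshold, the sketch supplies almost all of the noise.

The proof is in Appendices B.3 and B.4. The following formal computation explains it. Take $\sigma=1$ and ignore the event $\|W\|>1$. For $\Lambda\in\mathbb R^{d\times m}$, define the linear map $\mathcal Kv=Av\Theta\Lambda^\top$ on $\mathbb R^{b\times d}$. Averaging over $Z$ completes a square in $R$:
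$$\mathbb Ee^{\langle\Lambda,Y\rangle-\|\Lambda\|_F^2/2}=\int\frac{e^{-\|R-\mathcal KR\|_F^2/2}}{(2\pi)^{bd/2}}\,dR=\frac1{\det(I-\mathcal K)}=\exp\sum_{j\ge1}\frac{\operatorname{tr}A^j\,\operatorname{tr}(\Theta\Lambda^\top)^j}j .$$
The term $j=1$ is $\langle\Lambda,\Theta\rangle$, which is exactly the GM. A twist of order $k$ removes the terms $2\le j\le k$ for all $\Theta$ at once. The next lemma turns this into a dimension-free bound in total variation.

**Lemma 2.** *Let $0<\eta\le1/4$, let $A$ be a twist of order $k\ge1+4/\eta^2$, and put $a=\|A\|$. Suppose that*

- *(C1) $\ \|A\|_Fr+af\le1-3\eta$,*
- *(C2) $\ ka^2r^2\le\eta^2/4$,*
- *(C3) $\ a^2\min\{f^2/\eta,\ f^2+br^2/\eta\}\le1-\eta$.*

*Then $\mathrm{TV}(Y,\mathcal G_\sigma(\Theta))\le c_\eta b\,e^{-\eta k/8}$, where $c_\eta$ depends only on $\eta$.*

### 3.3 Matching Lower Bounds

A *$b$-query algorithm* chooses $u_1,\dots,u_b\in\mathbb R^d$ adaptively using secret randomness, observes each $u_j^\top\Theta$, and outputs $Y$. Its *error* is the supremum of $\mathrm{TV}(Y,\mathcal G_\sigma(\Theta))$ over all $\Theta$ with $\|\Theta\|\le\sigma r$ and $\|\Theta\|_F\le\sigma f$.

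**Theorem 3.** *Consider a sequence of $b$-query algorithms whose error tends to zero.*

1. *If $f\ge r\to\infty$ and $d/r^2\to\infty$, then $b\ge(2-o(1))r^2$.*
2. *If $f\to\infty$, $m/f\to\infty$, $d/m\to\infty$ and $r\ge2f/\sqrt m$, then $b\ge(2-o(1))f$.*

The proof is in Appendix C.

**Remark 3.** Let $1\le r\le f$ and $f\to\infty$. By Theorems 2 and 3, the least $b$ that gives vanishing error in all dimensions is of order $r^2+f$. It equals $(2+o(1))r^2$ when $f=o(r^2)$, and $(2+o(1))f$ when $r^2=o(f)$.

**Remark 4.** The twist gives a quadratic saving in rank. Run Algorithm 1 with $A=I/b$, $\sigma=1$ and $2f\le b=o(f^2)$ on $\Theta=fI_m/\sqrt m$, with $m$ sufficiently large. By Lemma 5, $\operatorname{tr}(Y^2)/m=f^2/b+O_{\mathbb P}(1)$, whereas under the GM it is $O_{\mathbb P}(1)$. So the error of the usual desketching tends to one.

## 4 Application in FL: Fed-TSGM

Consider any *reference algorithm* of the following form. In each round $t\le T$, it selects a set $\mathcal C_t$ of at most $N$ clients by an arbitrary, possibly hidden, rule. Each selected client computes a clipped update $\Delta_{c,t}\in\mathbb R^{d\times m}$ with $\|\Delta_{c,t}\|_F\le\tau$ and $\|\Delta_{c,t}\|\le\tau_0\le\tau$. The server draws $Y_t\sim\mathcal G_\sigma(\sum_c\Delta_{c,t})$ and computes the next model from $Y_1,\dots,Y_t$ by any rule `GLOBAL_OPT`.

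> **Algorithm 2: Fed-TSGM**
>
> For $t=1,\dots,T$, select $\mathcal C_t$ and draw a fresh standard Gaussian $R_t\in\mathbb R^{b\times d}$.
>
> 1. **On client nodes:** compute $\Delta_{c,t}$ as in the reference algorithm and send $R_t\Delta_{c,t}$.
> 2. **On the server node:** obtain $S_t=\sum_cR_t\Delta_{c,t}$, compute $Y_t$ from $(R_t,S_t)$ as in Algorithm 1, and apply `GLOBAL_OPT`.

### 4.1 Privacy Guarantee

**Theorem 4.** *For every $\delta\in(0,1)$ there is a choice of twist with*
$$b=O\Big(\frac{N^2\tau_0^2}{\sigma^2}+\frac{N\tau}\sigma+\log\frac{2T}\delta\Big),\qquad\text{or, if }m=1,\qquad b=(2+\gamma)\frac{N^2\tau^2}{\sigma^2}+O_\gamma\Big(\log\frac{2T}\delta\Big),$$
*such that, on every dataset, the laws of $(Y_1,\dots,Y_T)$ under Fed-TSGM and under the reference algorithm are within total variation $\delta$. If the reference release is $(\epsilon_p,\delta_p)$-DP, then the Fed-TSGM release is $(\epsilon_p,\delta_p+(1+e^{\epsilon_p})\delta)$-DP.*

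*Proof.* As long as the two runs agree, give them the same clients and updates. Since $R_t$ is independent of these, Theorem 2 with $r=N\tau_0/\sigma$ and $f=N\tau/\sigma$ couples the next outputs with failure probability at most $\delta/T$. A union bound gives the first claim. Applying it to both neighboring datasets gives the second. ∎

**Remark 5.** Any privacy accounting for the reference algorithm carries over, including amplification by client sampling. Gaussian noise that is correlated across rounds, with covariance $\Sigma\succeq\sigma^2I_T$, is also covered: the server adds independent noise with covariance $\Sigma-\sigma^2I_T$.

**Remark 6.** Theorem 4 protects against observers of the models who do not know the matrices $R_t$. For $m=1$, we can also protect against a server that sees $R_t$ and the securely aggregated sum. Let the clients jointly add noise $\mathcal N(0,N^2\tau^2I_b)$ to their sketches, as in SGM.

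The aggregate is then a Gaussian sketch of the padded vector $(\sum_c\Delta_{c,t},N\tau)$. Decoding its first $d$ coordinates does not require the extra column of the sketching matrix, so Theorem 4 holds with $b$ doubled. The server's own view is a GM with noise scale $N\tau$, in which a change $\Delta$ shifts the mean by $\|R_t\Delta\|\approx\sqrt b\|\Delta\|$. When the leading term of $b$ dominates, this corresponds to a noise scale of about $\sigma/2$.

### 4.2 Convergence Analysis

By Theorem 4, a guarantee that holds for the reference algorithm with probability $1-\beta$ holds for Fed-TSGM with probability $1-\beta-\delta$. This applies to Adam, AMSGrad and local steps, with no further assumption on the loss.

As an example, let all $N$ clients send gradients of norm at most $\tau$, and let the server run gradient descent on $Y_t/N$ with step size $1/L$. Suppose that the average loss $\mathcal L$ is twice continuously differentiable and $L$-smooth. As in [15], suppose also that its Hessian has nuclear norm at most $\mathcal IL$.

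In the reference run, a noiseless step lowers $\mathcal L$ by at least $\|\nabla\mathcal L\|^2/(2L)$. By the heat equation, the noise raises its expectation by at most $\mathcal I\sigma^2/(2LN^2)$. Summing over rounds and applying Theorem 4, the iterates $x_t$ of Fed-TSGM satisfy
$$\mathbb E\,\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal L(x_t)\|^2\le\frac{2L(\mathcal L(x_0)-\mathcal L^*)}T+\frac{\mathcal I\sigma^2}{N^2}+\tau^2\delta .$$
Neither this bound nor the sketch size depends on $d$.

## 5 Conclusion

We showed that a secret linear sketch can reproduce the uncompressed Gaussian mechanism, and we determined the size at which this becomes possible. Above that size, sketching has a negligible effect on both the privacy and the accuracy of the released models.

Our results assume exact real arithmetic and a fresh sketch in each round, so they do not cover an adapter that stays frozen throughout training. We have not optimized the lower-order constants or run experiments. The sharp constant when $r^2$ and $f$ are comparable remains open.

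## Appendix A: Sketching Guarantee and Hermite Calculus

By scaling, we take $\sigma=1$ in all appendices.

**Lemma 3** (Gordon's bound and Gaussian concentration; see [7, Propositions 10.1 and 10.3]). *For fixed $A,\Theta$, standard Gaussian $R$ and $u>0$,*
$$\mathbb P\big(\|AR\Theta\|\ge\|A\|_F\|\Theta\|+\|A\|\|\Theta\|_F+u\big)\le\exp\Big(-\frac{u^2}{2\|A\|^2\|\Theta\|^2}\Big).$$

For a real polynomial $Q=\sum_\alpha q_\alpha X^\alpha$, put $\|Q\|_{\mathcal H}^2=\sum_\alpha\alpha!\,q_\alpha^2$. For an array of polynomials, we sum this over the entries. Let $\mathcal HQ=\sum_\alpha q_\alpha\mathrm{He}_\alpha$, where $\mathrm{He}_\alpha$ are the monic Hermite polynomials. For standard Gaussian $Z$, the classical identities [12] are
$$\mathbb E\big[(\mathcal HQ)(Z)^2\big]=\|Q\|_{\mathcal H}^2,\qquad\mathbb E\big[(\mathcal HQ)(Z)e^{\langle x,Z\rangle}\big]=Q(x)\,\mathbb Ee^{\langle x,Z\rangle}.\tag{1}$$

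**Lemma 4.** *Let $X$ be a $d\times m$ matrix of variables, let $B\in\mathbb R^{d\times m}$, and let $Q$ be a $d\times m$ array of homogeneous polynomials of degree $n$. Then*
$$\|BX^\top Q\|_{\mathcal H}^2\le(\|B\|_F^2+n\|B\|^2)\|Q\|_{\mathcal H}^2,\qquad\|\operatorname{tr}(X^\top Q)\|_{\mathcal H}^2\le(n+1)\|Q\|_{\mathcal H}^2 .$$

*Proof.* Multiplication by a variable $X_p$ is adjoint to $\partial_p$. Therefore
$$\langle X_pg,X_qh\rangle_{\mathcal H}=\mathbf 1_{p=q}\langle g,h\rangle_{\mathcal H}+\langle\partial_qg,\partial_ph\rangle_{\mathcal H},$$
and $\sum_p\|\partial_pg\|_{\mathcal H}^2=n\|g\|_{\mathcal H}^2$ for $g$ homogeneous of degree $n$.

Let $g=(g_l)_{l\le d}$ be a column of $Q$, and define the vectors $g_{ll'}=(\partial g_l/\partial X_{l'i})_{i\le m}$. Expanding gives
$$\|BX^\top g\|_{\mathcal H}^2=\|B\|_F^2\|g\|_{\mathcal H}^2+\sum_{l,l'}\langle B^\top Bg_{ll'},g_{l'l}\rangle_{\mathcal H}.$$
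By Cauchy–Schwarz, the sum is at most $\|B\|^2\sum_{l,l'}\|g_{ll'}\|_{\mathcal H}^2=n\|B\|^2\|g\|_{\mathcal H}^2$. Summing over columns proves the first bound. In the same way,
$$\Big\|\sum_pX_pQ_p\Big\|_{\mathcal H}^2=\|Q\|_{\mathcal H}^2+\sum_{p,q}\langle\partial_qQ_p,\partial_pQ_q\rangle_{\mathcal H}\le(n+1)\|Q\|_{\mathcal H}^2.\qquad∎$$

## Appendix B: Simulation Analysis

### B.1 Proof of Lemma 1

**Completing a matrix to a twist.** Let $B$ be a real $n\times n$ matrix, possibly empty, and let $\rho\|B\|<1$. Put
$$h(z)=\frac{e^{-z}}{\det(I-zB)}=e^{\ell(z)},\qquad\ell(z)=-z+\sum_{j\ge1}\frac{\operatorname{tr}B^j}jz^j .$$
Suppose that $|\ell|\le\lambda$ on $|z|\le\rho$, and that $k\ge1$ and $t\in(0,1)$ satisfy
$$e^{2\lambda}t^{k+1}<1-t.\tag{2}$$
Let $h_k$ be the degree-$k$ Taylor polynomial of $h$. On $|z|\le t\rho$, Cauchy's estimates give
$$|h-h_k|\le\frac{e^\lambda t^{k+1}}{1-t}<e^{-\lambda}\le|h|,$$
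so $h_k$ has no zeros there.

Since $h_k$ is real and $h_k(0)=1$, we can write $h_k(z)=\det(I-zB')$ for a real $k\times k$ matrix with $\|B'\|\le1/(t\rho)$. Indeed, take a diagonal entry for each real reciprocal root, a scaled $2\times2$ rotation for each conjugate pair, and pad with zeros. Then $B\oplus B'$ is a twist of order $k$. Note that (2) holds for $\lambda=k/4$ and $t=1/2$.

**Construction of $A_0$.** Take $B$ empty, $k=b$, $\rho=\lambda=b/4$ and $t=1/2$.

**Construction of $A_1$.** Fix $\kappa\in(0,1/2]$. For large $b$, write $b=n+k$ with $n$ even and $4\kappa^3n\le k\le5\kappa^3n$. Let $B$ consist of $n/2$ blocks $\frac1n\begin{pmatrix}1&-1\\1&1\end{pmatrix}$. Its eigenvalues are $(1\pm i)/n$, so $\operatorname{tr}B=1$ and $\operatorname{tr}B^2=0$.

For $\rho=\kappa n/\sqrt2$ we get $|\ell|\le n\sum_{j\ge3}\kappa^j/j\le\kappa^3n\le k/4$. The completion with $t=1/2$ satisfies
$$\|A_1\|\le\frac{2\sqrt2}{\kappa n},\qquad\|A_1\|_F^2\le\frac2n+\frac{8k}{\kappa^2n^2}\le\frac{2+40\kappa}n .$$

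**Construction of $A_2$.** Write $b=n+k$ with $n$ even and $\kappa n\le k\le2\kappa n$. Let $\phi_l$ be the $(l-\frac12)/n$ quantile of the density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. These points are symmetric about zero, so there is a real normal matrix $B$ with eigenvalues $2e^{i\phi_l}/n$.

As $n\to\infty$, the average $\frac1n\sum_le^{ij\phi_l}$ tends to $1/2$ for $j=1$ and to $0$ for $j\ge2$. By dominated convergence,
$$\frac1n\ell\Big(\frac{nw}2\Big)=-\frac w2+\sum_{j\ge1}\frac{w^j}j\cdot\frac1n\sum_le^{ij\phi_l}\longrightarrow0$$
uniformly on $|w|\le1-\kappa$. Thus we may take $\rho=(1-\kappa)n/2$ and $\lambda=o(n)$. For large $b$, (2) holds with $t=1-\kappa$, and the completion satisfies $\|A_2\|\le2/((1-\kappa)^2n)$.

In both constructions $k$ is at least a constant multiple of $b$. Choosing $\kappa$ small in terms of $\gamma$ proves (b). ∎

### B.2 Proof of Theorem 1

Put $t^2=4\log(12b/\delta)$ and $\ell=Krt^2$, so that $b\ge64\ell^2$. Note that $K\ge1$. Let $[x]_t$ denote $x$ clipped to $[-t,t]$.

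**The decoder.** Couple each entry $\xi$ of $R$ with $g\sim\mathcal N(0,1)$ as follows. The sign of $\xi$ has conditional mean $[g]_t/t$ given $g$, and $|\xi|$ is independent of both $g$ and that sign. This gives $\xi$ the correct law, and $\mathbb E[t\xi\mid g]=[g]_t$.

Given $R$, the decoder draws the coupled Gaussian rows $g_1,\dots,g_b\in\mathbb R^d$ and sets $y_j=[t(R\theta)_j]_\ell$. Define
$$\Phi(x)=\det\big(I+\sqrt b\,A_0\operatorname{diag}(x)\big).$$
This function is affine in each $x_j$, and $\Phi(0)=1$. It is nonnegative on $[-\ell,\ell]^b$, because $\sqrt b\|A_0\|\ell\le1$. The decoder can therefore draw $s\in\{\pm1\}^b$ with probability $2^{-b}\Phi(s_1y_1,\dots,s_by_b)$. It outputs $Y=b^{-1/2}\sum_jh_j$, where $h_j=s_jg_j$.

**The law of $h$.** Let $\mu(g)=\mathbb E[y_j\mid g_j=g]$, which is an odd function. The $y_j$ are conditionally independent given the $g_j$. Hence $(h_1,\dots,h_b)$ has density $\Phi(\mu(h_1),\dots,\mu(h_b))$ with respect to the standard Gaussian measure. From now on, expectations over $h$ refer to that Gaussian measure.

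Put $e_j=\langle h_j,\theta\rangle-\mu(h_j)$. The entrywise clipping errors $g-[g]_t$ are independent and centered, with variance at most $e^{-t^2/2}$. Together with the sub-Gaussian tail of $(R\theta)_j$, this gives
$$\mathbb E|e_j|\le re^{-t^2/4}+tKr\int_t^\infty2e^{-u^2/2}\,du\le3Kre^{-t^2/4}\le\frac{\ell\delta}{4b}.$$

**Replacing $\mu$ by a linear function.** Let $J\subseteq[b]$ and $x\in[-\ell,\ell]^b$. Take finite differences of $\Phi$ at the points $x_j=\pm\ell$, $j\in J$. Since $\Phi\ge0$ there, we get $|\partial_J\Phi(x)|\le\ell^{-|J|}\Phi(0_J,x_{J^c})$. At $x=(\mu(h_j))_j$, the last factor has mean one and is independent of $(h_j)_{j\in J}$. Expanding in the $e_j$ gives
$$\mathbb E\big|\Phi((\langle h_j,\theta\rangle)_j)-\Phi((\mu(h_j))_j)\big|\le\Big(1+\frac\delta{4b}\Big)^b-1\le\frac\delta2 .$$

**The linear case.** For every $\lambda\in\mathbb R^d$,
$$\mathbb E\big[\Phi((\langle h_j,\theta\rangle)_j)\,e^{\langle\lambda,Y\rangle-\|\lambda\|^2/2}\big]=\det(I+\langle\lambda,\theta\rangle A_0)=\sum_{j=0}^b\frac{\langle\lambda,\theta\rangle^j}{j!}.$$
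By (1), the resulting signed law of $Y$ has density $\sum_{j\le b}\mathcal H(\langle X,\theta\rangle^j)/j!$ relative to $\mathcal N(0,I_d)$. The density of $\mathcal N(\theta,I_d)$ is the full series. Since $b\ge64r^2$, their $L^2$ distance is at most $(\sum_{j>b}r^{2j}/j!)^{1/2}\le2^{-b}\le\delta/2$. ∎

### B.3 Proof of Lemma 2

The case $\Theta=0$ is trivial. Write $W=AR\Theta$, without the truncation in Algorithm 1.

**Step 1: Projections and cutoff.** By rotational invariance, assume that $\Theta\Theta^\top$ is diagonal with nonincreasing entries. Let $\Pi_j=I_d$ for $j<k$. For $j\ge k$, let $\Pi_j$ be the projection that zeroes the first $\min\{j^2,d\}$ coordinates, so that $\|\Pi_j\Theta\|\le f/j$. These projections will remove all dependence on $d$ and $m$. By (C2) and $af\le1$,
$$a^2\sum_{j\ge1}\|\Pi_j\Theta\|^2\le ka^2r^2+\frac1{k-1}\le\frac{\eta^2}2.\tag{3}$$

Let $\chi(R)$ equal $1$ when $\|W\|\le1-2\eta$, equal $0$ when $\|W\|\ge1-\eta$, and be linear in $\|W\|$ in between. It is Lipschitz with constant $ar/\eta\le1$. Lemma 3, (C1) and (C2) give $\mathbb P(\|W\|\ge1-2\eta)\le e^{-2k}$. Hence
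$$\mathbb E(1-\chi)\le e^{-2k},\qquad\mathbb E\|\nabla\chi\|_F\le e^{-2k}.\tag{4}$$
All expectations below are restricted to the event $\|W\|\le1-\eta$.

**Step 2: Interpolation.** For $s\in[0,1]$, put
$$\Gamma=(I-s^2W^\top W)^{1/2},\qquad Y_s=(1-s)\Theta+sR^\top W+Z\Gamma,$$
and define the measure $\nu_s(E)=\mathbb E[\chi\mathbf 1_{Y_s\in E}]$. By (4), both $\mathcal G_1(\Theta)-\nu_0$ and $\mathrm{Law}(Y)-\nu_1$ are nonnegative measures of mass at most $e^{-2k}$. It remains to bound $\nu_1-\nu_0$.

Fix $\Lambda\in\mathbb R^{d\times m}$. Let $\mathcal Kv=Av\Theta\Lambda^\top$ and $G=R-s\mathcal KR=R-sW\Lambda^\top$. Averaging over $Z$ gives
$$e^{-\|R\|_F^2/2}\,\mathbb E_Ze^{\langle\Lambda,Y_s\rangle}=e^{\|\Lambda\|_F^2/2+(1-s)\langle\Lambda,\Theta\rangle}\,e^{-\|G\|_F^2/2}.\tag{5}$$
On the support of $\chi$ the matrix $\mathcal KR$ is bounded, so (5) has Gaussian decay in $R$. This justifies the differentiation and integration by parts that follow. The Laplace transform $\hat\nu_s(\Lambda)=\mathbb E[\chi e^{\langle\Lambda,Y_s\rangle}]$ satisfies
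$$\partial_s\hat\nu_s(\Lambda)=\mathbb E\big[\chi e^{\langle\Lambda,Y_s\rangle}\big(\langle G,\mathcal KR\rangle-\langle\Lambda,\Theta\rangle\big)\big].\tag{6}$$

**Step 3: Integration by parts.** Define
$$M_1=\Lambda^\top,\qquad M_{j+1}=M_j\Pi_j\Theta\Lambda^\top,\qquad u_j=A^{j-1}WM_j=A^jR\Theta M_j .$$
Then $u_1=\mathcal KR$ and $\mathcal K(u_j\Pi_j)=u_{j+1}$. Consider the linear vector field $v(R)=\sum_{j\ge1}s^{j-1}u_j\Pi_j$. The sum is finite because $\Pi_j=0$ for large $j$. Telescoping gives
$$(I-s\mathcal K)v=\mathcal KR-\sum_{j\ge k}s^{j-1}u_j(I-\Pi_j).$$
A map of the form $R\mapsto A^jRB$ has trace $\operatorname{tr}A^j\operatorname{tr}B$. Since $A$ is a twist,
$$\operatorname{div}v=\langle\Lambda,\Theta\rangle+\sum_{j\ge k}s^{j-1}\operatorname{tr}A^j\,\operatorname{tr}(M_j\Pi_j\Theta).$$

By (5), the identity $\int\operatorname{div}(\chi ve^{-\|G\|_F^2/2})\,dR=0$ reads
$$\mathbb E\big[e^{\langle\Lambda,Y_s\rangle}\big(\langle\nabla\chi,v\rangle+\chi\operatorname{div}v-\chi\langle G,(I-s\mathcal K)v\rangle\big)\big]=0 .$$
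Adding this to (6) cancels both terms there. We obtain
$$\partial_s\hat\nu_s(\Lambda)=\mathbb E\big[e^{\langle\Lambda,Y_s\rangle}P(\Lambda)\big],\tag{7}$$
where the polynomial $P$, whose coefficients depend on $s$ and $R$, is
$$P=\chi\sum_{j\ge k}s^{j-1}\Big(\operatorname{tr}A^j\operatorname{tr}(M_j\Pi_j\Theta)+\langle G(I-\Pi_j),u_j\rangle\Big)+\sum_{j\ge1}s^{j-1}\langle(\nabla\chi)\Pi_j,u_j\rangle .$$

**Step 4: Bounding $P$.** Fix $s$ and $R$, and substitute $\Lambda=X\Gamma^{-1}$. Write $\tilde P(X)=P(X\Gamma^{-1})$, and take all norms $\|\cdot\|_{\mathcal H}$ in the variables $X$.

Put $B_i=\Pi_i\Theta\Gamma^{-1}$. We have $\|\Gamma^{-1}\|^2\le1/\eta$, and $\Gamma^{-2}-I$ is positive semidefinite with rank at most $b$. So $\|B_i\|_F^2\le\min\{f^2/\eta,\ f^2+br^2/\eta\}$. By (C3) and (3),
$$a^2\|B_i\|_F^2\le1-\eta,\qquad\sum_ia^2\|B_i\|^2\le\eta/2 .$$

Let $D$ be a $d\times m$ array of polynomials, homogeneous of degree $0$ or $1$. Then
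$$\operatorname{tr}(M_jD)=\operatorname{tr}\big(X^\top(B_1X^\top)\cdots(B_{j-1}X^\top)D\Gamma^{-1}\big).$$
Apply Lemma 4 from right to left. Each application is to an array of degree at most $j$, so
$$a^{2(j-1)}\|\operatorname{tr}(M_jD)\|_{\mathcal H}^2\le\frac{j+1}\eta\|D\|_{\mathcal H}^2\prod_{i<j}\big(1-\eta+ja^2\|B_i\|^2\big)\le\beta_j^2\|D\|_{\mathcal H}^2,\tag{8}$$
where $\beta_j^2=2(j+1)e^{-\eta j/2}/\eta$. The last step uses $1+x\le e^x$ and $e^\eta\le2$.

Since $|\operatorname{tr}A^j|\le ba^j$ and $af\le1$, (8) gives
$$\|\operatorname{tr}A^j\operatorname{tr}(M_j\Pi_j\Theta)\|_{\mathcal H}\le b\beta_j .$$
For a $b\times d$ array $V$, homogeneous of degree $0$ or $1$, we have $\langle V,u_j\rangle=\operatorname{tr}(M_jV^\top A^{j-1}W)$. Thus (8) gives $\|\langle V,u_j\rangle\|_{\mathcal H}\le\beta_j\|V\|_{\mathcal H}$. We use this for three arrays:

- $V=R(I-\Pi_j)$, for which $\mathbb E\|V\|_{\mathcal H}\le j\sqrt b$;
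- $V=W\Gamma^{-1}X^\top(I-\Pi_j)$, for which $\|V\|_{\mathcal H}\le j\|W\Gamma^{-1}\|_F\le j\sqrt{b/\eta}$;
- $V=(\nabla\chi)\Pi_j$, for which $\mathbb E\|V\|_{\mathcal H}\le e^{-2k}$ by (4).

Therefore, uniformly in $s$,
$$\mathbb E\|\tilde P\|_{\mathcal H}\le\sum_{j\ge k}\beta_j\big(b+2j\sqrt{b/\eta}\big)+e^{-2k}\sum_{j\ge1}\beta_j\le c'_\eta b\,e^{-\eta k/8}.\tag{9}$$

**Step 5: Passing to total variation.** Apply (1) conditionally on $R$, with $x=\Lambda\Gamma$. Then (7) becomes
$$\partial_s\hat\nu_s(\Lambda)=\mathbb E\big[(\mathcal H\tilde P)(Z)\,e^{\langle\Lambda,Y_s\rangle}\big].$$
The weight $(\mathcal H\tilde P)(Z)$ does not depend on $\Lambda$. A signed measure with all exponential moments is determined by its Laplace transform, so
$$(\nu_1-\nu_0)(E)=\int_0^1\mathbb E\big[(\mathcal H\tilde P)(Z)\mathbf 1_{Y_s\in E}\big]\,ds$$
for every event $E$. By Cauchy–Schwarz in $Z$, (1) and (9), this is at most $c'_\eta be^{-\eta k/8}$ in absolute value. Combined with Step 2, this proves the lemma. ∎

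### B.4 Proof of Theorem 2

Define $\eta$ by $(1-4\eta)^2=(2+\gamma/2)/(2+\gamma)$ with $\eta<1/4$, and put $k=\lfloor\eta^2b/(4c_1^2)\rfloor$. Take $c_2\ge c_1^2/\eta^2$ large enough that $k\ge1+4/\eta^2$. In both cases $A$ is a twist of order $k$, $a\le c_1/b$ and $r^2\le b$. This gives (C2).

**Case 1.** We have $\|A\|_Fr\le1-4\eta$ and $af\le c_1/c_2\le\eta$, which gives (C1). Also $a^2f^2/\eta\le\eta$, which gives (C3).

**Case 2.** We have $af\le1-4\eta$ and $\|A\|_Fr\le a\sqrt b\,r\le c_1/\sqrt{c_2}\le\eta$, which gives (C1). Also $a^2(f^2+br^2/\eta)\le(1-4\eta)+\eta$, which gives (C3).

By Lemma 2 the error is at most $c_\eta be^{-\eta k/8}$. Since $k$ grows linearly in $b$, this is at most $e^{-b/c_2}$ for all $b\ge c_2$ once $c_2$ is large enough. ∎

## Appendix C: Lower Bound Analysis

We use Gaussian inputs, as is common for sketching lower bounds (for example in [9]). We may assume that the queries are orthonormal. Let $\Pi$ be the projection onto their span.

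If the queried matrix $\Xi$ is standard Gaussian, rotational invariance and induction on the queries give two facts. First, the answers $u_j^\top\Xi$ are i.i.d. standard Gaussian vectors, independent of the algorithm's coins. Second, given the coins and answers, $(I-\Pi)\Xi$ has the law of $(I-\Pi)X$ for a fresh standard Gaussian $X$.

### C.1 Proof of Theorem 3, Part 1

By restricting to inputs with one nonzero column, assume $m=1$. Also assume $b\le2r^2$, since otherwise there is nothing to prove. Let $t_1=r^2-r$ and $t_2=r^2-2r$. For $t\in\{t_1,t_2\}$, draw $\theta\sim\mathcal N(0,(t/d)I_d)$.

Since $d/r^2\to\infty$, we have $\|\theta\|^2=t+o_{\mathbb P}(r)$. In particular, $\|\theta\|\le r$ with probability tending to one. Under the GM, $\langle Y,\theta\rangle$ has conditional law $\mathcal N(\|\theta\|^2,\|\theta\|^2)$. So under the algorithm, its law is within $o(1)$ of $\mathcal N(t,t)$ in total variation.

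Consider the Hellinger affinity $\int\sqrt{pq}$ between the laws of $\langle Y,\theta\rangle$ for $t_1$ and $t_2$. Affinity is uniformly continuous in total variation, so it equals
$$\Big(\frac{2\sqrt{t_1t_2}}{t_1+t_2}\Big)^{1/2}\exp\Big(-\frac{(t_1-t_2)^2}{4(t_1+t_2)}\Big)+o(1)=e^{-1/8}+o(1).$$

On the other hand, one further query, in the direction $(I-\Pi)Y$, determines $\langle Y,\theta\rangle$. This statistic is therefore obtained from $b+1$ i.i.d. $\mathcal N(0,t/d)$ variables by a randomized map that does not depend on $t$. Such a map cannot decrease affinity, so the affinity is at least
$$\Big(\frac{2\sqrt{t_1t_2}}{t_1+t_2}\Big)^{(b+1)/2}=\exp\Big(-(1+o(1))\frac{b+1}{16r^2}\Big).$$
Comparing the two expressions gives $b\ge(2-o(1))r^2$. ∎

### C.2 Proof of Theorem 3, Part 2

**Lemma 5.** *Let $H\in\mathbb R^{m\times m}$ and $V\in\mathbb R^{d\times m}$ have operator norm at most $2$, and let $X\in\mathbb R^{d\times m}$ be standard Gaussian. For each $j\ge1$,*
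$$\mathbb E\big|\operatorname{tr}(H+X^\top V/\sqrt m)^j-\operatorname{tr}H^j\big|\le C_j,$$
*where $C_j$ depends only on $j$.*

*Proof.* The matrix $X^\top V$ has the law of $GB$, where $G$ is an $m\times m$ standard Gaussian and $B=(V^\top V)^{1/2}$. Put $U=H+GB/\sqrt m$ and $\varphi(G)=\operatorname{tr}U^j$. Direct differentiation gives $\|\nabla\varphi\|_F\le2j\|U\|^{j-1}$ and
$$|\Delta\varphi|=\frac jm\Big|\sum_{i=0}^{j-2}\langle BU^i,BU^{j-2-i}\rangle\Big|\le4j^2(1+\|U\|)^j .$$
All moments of $\|G\|/\sqrt m$ are bounded, by Lemma 3. The Gaussian Poincaré inequality then bounds the variance of $\varphi$. The identity $\mathbb E\varphi(G)-\varphi(0)=\frac12\int_0^1\mathbb E(\Delta\varphi)(\sqrt sG)\,ds$ bounds its bias. ∎

Assume $b\le2f$, so that $b=o(m)$. Let $\Theta=(f-1)\Xi/\sqrt{dm}$ with $\Xi$ standard Gaussian. With probability tending to one, $\|\Theta\|_F\le f$ and $\|\Theta\|\le2f/\sqrt m\le r$. We compute the traces of the powers of $U=\Xi^\top Y/\sqrt{dm}$ in two ways.

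**Using closeness to the GM.** Suppose first that $Y=\Theta+Z$. Then $U^\top=H_0+Z^\top(\Xi/\sqrt d)/\sqrt m$, where $H_0=(f-1)\Xi^\top\Xi/(dm)$. The matrix $H_0$ is positive semidefinite, with trace $(1+o_{\mathbb P}(1))f$ and norm $o_{\mathbb P}(1)$. Lemma 5, applied conditionally on $\Xi$, and Lemma 3 give
$$\operatorname{tr}U=f+o_{\mathbb P}(f),\qquad\operatorname{tr}U^j=o_{\mathbb P}(f)\ \ \text{for each }j\ge2,\qquad\|Y\|\le(1+o_{\mathbb P}(1))\sqrt d.\tag{10}$$
The joint law of $(\Xi,Y)$ under the algorithm is within $o(1)$ of this one, so (10) holds for the algorithm as well.

**Using the queries.** Given the coins and answers, $U$ has the law of $H+X^\top V/\sqrt m$, where
$$H=\Xi^\top\Pi Y/\sqrt{dm},\qquad V=(I-\Pi)Y/\sqrt d .$$
The answers form a $b\times m$ standard Gaussian matrix, so $\|\Pi\Xi\|\le(1+o_{\mathbb P}(1))\sqrt m$. Thus $H$ and $V$ have norm at most $1+o_{\mathbb P}(1)$, and $H$ has rank at most $b$. By Lemma 5, the trace estimates in (10) also hold with $H$ in place of $U$.

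Fix $J\ge2$. Nonnegativity of the Fejér kernel and the minimum principle for harmonic functions give
$$\frac12+\sum_{j=1}^{J-1}\Big(1-\frac jJ\Big)\operatorname{Re}(-z)^j\ge0\qquad\text{for }|z|\le1 .$$
Sum this over $b$ eigenvalues of $H/\max\{1,\|H\|\}$, including all the nonzero ones. The result is $b/2\ge(1-1/J)f-o_{\mathbb P}(f)$. Since $J$ is arbitrary, $b\ge(2-o(1))f$. ∎
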